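# The cost of order independence in high-dimensional continual finite-sum minimization under the Polyak-Łojasiewicz condition

Claude

*Autonomous unpublished manuscript*

## Abstract

For a stream $f_1,\ldots,f_n$, *continual finite-sum minimization* (CFSM) requires an $\epsilon$-minimizer of the running average after every arrival. Under strong convexity, or under the Polyak-Łojasiewicz (PL) condition with diminishing returns, such a point is automatically close to a retrained model. We study the cost of this property under the PL condition alone. A method is *$\rho$-order-independent* if reordering the stream moves the law of its output by at most $\rho$ in Wasserstein distance. For 1-smooth functions with gradients of norm at most 1 at the origin, and small $\epsilon$ and $\rho$, we prove that every such randomized method needs

$$\Omega\left(\min\{n^2,\ 1/\epsilon,\ n/\rho^2\}\right)$$

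first-order oracle calls (FOs). The hard instances have condition number $\mathcal O(\log^2 n)$ and dimension $\exp(\mathcal O(n^2\log n))$. The same bound holds for training followed by unlearning up to distance $\rho$. We also give a method with $\rho=0$ and $\tilde{\mathcal O}(\min\{n^2,1/\epsilon\})$ FOs, up to polynomial factors in the condition number. Thus the known rate $\tilde{\mathcal O}(n/\sqrt\epsilon)$ survives the removal of diminishing returns, and its exponent is then optimal for $\rho=\mathcal O(1/\sqrt n)$.

## 1 Introduction

Mavrothalassitis et al. (2024) introduced CFSM to measure the cost of keeping a model trained while data arrive. At stage $i$, a method must output $\hat x_i$ with

$$\mathbb E[g_i(\hat x_i)]-\min_x g_i(x)\le\epsilon,\qquad g_i:=\frac1i\sum_{j\le i}f_j .$$

Their method CSVRG uses $\tilde{\mathcal O}(n/\epsilon^{1/3}+1/\sqrt\epsilon)$ FOs for smooth, strongly convex functions on a compact domain. The paper *Continual finite-sum minimization under the Polyak-Łojasiewicz condition*, cited below as [CFSM-PL], obtains $\tilde{\mathcal O}(n/\sqrt\epsilon)$ FOs when every $g_i$ is PL. It assumes in addition *diminishing returns*: for $j<i$, every minimizer of $g_j$ is within $\sqrt{K(i-j)/i}$ of every minimizer of $g_i$.

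*Continual Minimization and Retraining:* A continual method is meant to replace retraining, and [CFSM-PL] applies its method to unlearning on this basis. In both works the replacement is justified because the solution set is small. The PL condition alone allows large solution sets, so the output can record the route by which it was reached.

**Example 1.** (**Unlearning**) Let $f_1(x)=x_1^2/2$ and $f_2(x)=(x_2-a)^2/2$. After $f_2$ is deleted, the old solution $(0,a)$ is still an exact minimizer, and it displays the deleted datum $a$.

Here one can simply return the minimizer of least norm. We ask whether a cheap way of breaking ties always exists. We require only that the output be close to the retrained model in parameter space, within a *tolerance* $\rho$.

**Our Contribution and results:** The answer is negative. In this section $L=G=1$ (see Definition 1), $\kappa$ is the condition number, and $\tilde{\mathcal O}$ hides logarithms and powers of $\kappa$.

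**Main Result.** *Under the PL condition with $\kappa\ge C\log^2n$, in sufficiently high dimension and for small $\epsilon$ and $\rho$, every $\rho$-order-independent method for CFSM needs $\Omega(\min\{n^2,1/\epsilon,n/\rho^2\})$ FOs. In every dimension, $\tilde{\mathcal O}(\min\{n^2,1/\epsilon\})$ FOs suffice with $\rho=0$.*

We have $\min\{n^2,1/\epsilon\}\le n/\sqrt\epsilon$, with equality at $\epsilon=n^{-2}$. At this accuracy and with $\rho=1/\sqrt n$, CSVRG handles strongly convex streams with $\tilde{\mathcal O}(n^{5/3})$ FOs. PL streams need $\Omega(n^2)$, which up to logarithms is the cost of retraining at every stage.

**Remark 1.** Lower bounds for a single PL problem concern the dependence on $\kappa$ (Yue et al., 2023; Bai et al., 2024; Peng et al., 2026). Our separation from strong convexity is polynomial in $n$ while $\kappa$ is polylogarithmic. For CFSM, Mavrothalassitis et al. (2024) exclude rates $n/\epsilon^\alpha$ with $\alpha<1/4$ for linear-span methods, with no requirement of order independence. Our bound needs that requirement and covers all randomized methods.

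**Remark 2.** Unlearning is usually defined by statistical indistinguishability (Neel et al., 2021; Ullah et al., 2021; Ullah & Arora, 2023). Under such definitions, Ullah et al. (2021) bound the accuracy of stable learners. Van Waerebeke et al. (2025) bound the time of methods that start at the old minimizer and sample only retained data. These obstructions are already present for convex losses. Our criterion costs nothing under strong convexity, so a different obstruction is needed. The difficulty that multiple PL minimizers cause for stability was noted by Charles & Papailiopoulos (2018).

Table 1: FO complexity and tolerance in CFSM

| Result | Number of FOs | Tolerance | Assumption |
|---|---|---|---|
| CSVRG | $\tilde{\mathcal O}(n/\epsilon^{1/3}+1/\sqrt\epsilon)$ | $\tilde{\mathcal O}(\sqrt\epsilon)$ | strongly convex, compact domain |
| [CFSM-PL] | $\tilde{\mathcal O}(n/\sqrt\epsilon)$ | $\tilde{\mathcal O}(1/\sqrt n+\sqrt\epsilon)$ | PL, diminishing returns |
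| Theorem 2 | $\tilde{\mathcal O}(\min\{n^2,1/\epsilon\})$ | $0$ | PL |
| Theorem 1 | $\Omega(\min\{n^2,1/\epsilon,n/\rho^2\})$ | $\rho$ | PL, $\kappa\ge C\log^2 n$, high dimension |

## 2 Preliminaries and Results

A *dataset* $S$ is a nonempty finite multiset of functions on $\mathbb R^d$. Its average is $g_S$, with minimum $g_S^\star$. We write $\kappa=L/\mu\ge1$.

**Definition 1.** *A dataset $S$ is admissible if every $f\in S$ is $L$-smooth with $\|\nabla f(0)\|\le G$, and $g_S$ is $\mu$-PL, that is, $\|\nabla g_S(x)\|^2\ge2\mu(g_S(x)-g_S^\star)$ for all $x$.*

Assumption 1 of [CFSM-PL] states that $\|\nabla f_i(x_j^\star)\|\le LD$ for $i>j$, where $x_j^\star$ minimizes $g_j$. It implies our gradient bound with $G=L(D+\|x_1^\star\|)$.

A *stream* is a sequence of at most $n$ insertions. A *history* is a stream, possibly followed by deletions of single functions. It is fixed in advance, and it is admissible if every dataset along the way is.

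A *method* is a randomized algorithm with unlimited memory that knows $n,d,L,\mu,G,\epsilon$. One FO evaluates $\nabla f(x)$, at any $x$, for any $f$ that has arrived. The method is *$\epsilon$-accurate* if on admissible inputs its output after each request satisfies $\mathbb E[g_S(\hat x)]-g_S^\star\le\epsilon$.

The distance $W_1$ between two laws is the least value of $\mathbb E\|X-X'\|$ over their couplings.

**Definition 2.** *Consider pairs of admissible histories that end in the same dataset, of size at least $n/2$. A method is*

- *$\rho$-order-independent if its two final outputs are within $W_1$-distance $\rho$ whenever both histories are streams;*
- *$\rho$-forgetting if this holds whenever the second history is the stream of functions retained by the first, in their original order.*

**Remark 3.** The PL condition implies $g_S(x)-g_S^\star\ge\frac\mu2\operatorname{dist}(x,\arg\min g_S)^2$ (Karimi et al., 2016). Hence an $\epsilon$-accurate output has expected distance at most $\sqrt{2\epsilon/\mu}$ from the solution set. Diminishing returns with $j=i-1$ bounds the diameter of that set by $2\sqrt{K/i}$. On the streams of [CFSM-PL], every $\epsilon$-accurate method is therefore order-independent with tolerance

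$$\rho^\star=\sqrt{8K/n}+\sqrt{8\epsilon/\mu}.$$

Under strong convexity the first term is absent.

**Theorem 1.** *There are universal constants $C,c>0$ with the following property. Let $n\ge C$, $\kappa\ge C\log^2n$, $0<\epsilon\le cG^2/L$ and $0\le\rho\le cG/L$. In some dimension $d\le\exp(Cn^2\log n)$, every $\epsilon$-accurate, $\rho$-order-independent method uses, on some admissible stream, an expected number of FOs at least*

$$c\,\min\left\{n^2,\ \frac{G^2}{L\epsilon},\ \frac{nG^2}{L^2\rho^2}\right\}.$$

*The same bound holds for $\epsilon$-accurate, $\rho$-forgetting methods on some admissible history, counting the FOs of insertions and deletions together. The hard streams satisfy Assumption 1 of [CFSM-PL] with $LD=G$.*

**Theorem 2.** *Let $0<\epsilon<G^2/\mu$. In every dimension, Algorithm 1 is $\epsilon$-accurate, $0$-order-independent and $0$-forgetting. With $T=\mathcal O(\kappa\log(2G^2/(\mu\epsilon)))$, its expected number of FOs on any admissible history is*

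$$\mathcal O\left(\min\left\{Tn^2,\ \kappa^2T^6\log(2n)\,\frac{G^2}{\mu\epsilon}\right\}\right).$$

**Corollary 1.** *Let $L=G=1$, and fix $K>0$ and $\alpha<1/2$. No method that is $\epsilon$-accurate and $\rho^\star$-order-independent on all admissible streams has a dimension-free FO bound $\operatorname{poly}(\kappa,\log(n/\epsilon))\cdot(n/\epsilon^\alpha+1/\sqrt\epsilon)$.*

Indeed, for $\epsilon=n^{-2}$ and $\kappa=C\log^2n$ we have $\rho^\star=\mathcal O(1/\sqrt n)$, and Theorem 1 gives $\Omega(n^2)$.

## 3 Our Construction and Complexity Results

In the hard stream, groups of functions carry random labels, and a vector $z$ records which labels are present. We force every near-minimizer to contain a high tensor power $s^{\otimes p}$ of some unit vector $s$ within $1/10$ of $z/\|z\|$.

An unrestricted method can keep an old $s$ for a long time. An order-independent method must represent the newest label in $s$ as often as any other label, so it changes $s$ after most groups. Each change turns $s^{\otimes p}$ in an almost orthogonal direction, and each new direction costs many FOs.

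Fix integers $1\le k,m\le n/8$ and set

$$\tau=\tfrac1{300},\qquad N=30000k^2,\qquad J=\lceil\log_2(256k^2)\rceil,\qquad p=2^J,\qquad \delta=\tfrac1{\sqrt{8k}}.$$

Let $E_j=(\mathbb R^N)^{\otimes2^j}$ with the Euclidean norm. The first lemma computes a tensor power in $J$ steps, each of which tolerates a constant error. It is proved in Appendix A.

**Lemma 1** (Amplifier). *There are 4-Lipschitz maps $T_j:E_{j-1}\to E_j$, $j\in[J]$, with values in the unit ball, such that the following holds. If $\|x_0\|\ge1$ and $\|x_j-T_j(x_{j-1})\|\le4\tau$ for all $j\in[J]$, then some unit $s\in\mathbb R^N$ satisfies*

$$\big\|s-x_0/\|x_0\|\big\|\le25\tau,\qquad \|x_J-s^{\otimes p}\|\le4\tau .$$

The main difficulty is to enforce these constraints by a well-conditioned PL function. Correcting $x_j$ disturbs the constraint on $x_{j+1}$, and the disturbance may grow along the chain.

We use two copies of the chain and a scalar *clock* $\theta$. As the clock advances, one copy is rewritten from left to right while the other remains valid. A constraint tightens only when the next constraint is switched off, and it loosens at all other times. Violations can then be reduced by advancing the clock and moving at most one block of variables. Alternating phases of this kind are familiar from continuous simulations of discrete machines (Branicky, 1995).

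The variables are $w=(\theta,y,x)$, where $y\in\mathbb R^N$ and $x$ consists of *registers* $x_{a,j}\in E_j$ for $a\in\{0,1\}$ and $j\in[J]$. With $x_{a,0}:=y$, the *residuals* are $\Delta_{a,j}=x_{a,j}-T_j(x_{a,j-1})$. Appendix B proves the following.

**Lemma 2** (Clock). *For a universal constant $C_0$, there is a $C_0$-smooth function $F\ge0$ with $\|\nabla F(0)\|\le30$ such that:*

1. *If all residuals vanish, then $F=0$. If $F=0$, then all registers have norm at most 1.*
2. *Everywhere, $\sqrt F+\|\nabla_yF\|\le C_0J\,\|\nabla_{\theta,x}F\|$.*
3. *If $F\le\tau^2/2$, then for some $a$ we have $\|\Delta_{a,j}\|\le4\tau$ for all $j\in[J]$.*

We now define the data. Let $o=(x_{0,J},x_{1,J})\in E_J^2$, and add variables $v=(v_1,\ldots,v_m)$ with $v_r\in E_J^2$. Let $A_1,\ldots,A_m$ be independent, uniformly random orthogonal maps of $E_J^2$.

Let $n_0$ be the least multiple of $m$ with $n_0\ge n/2$. For $i\le n_0$, let $r(i)\in[m]$ be congruent to $i$ modulo $m$. Put $n_r(i)=|\{i'\le i:r(i')=r\}|$, $c_i=\frac1i\sum_rn_r(i)^2$ and $c_0=0$. The *base functions* and the *markers* are

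$$f_i=F(w)+\tfrac12\|y\|^2+\tfrac12\|v\|^2-\langle v_{r(i)},A_{r(i)}o\rangle+\tfrac{c_i-c_{i-1}}2\|o\|^2,\qquad i\in[n_0],$$

$$h_\ell=F(w)+\tfrac12\|y-\beta e_\ell\|^2,\qquad \ell\in[N],\quad\beta=32\sqrt k .$$

**Lemma 3** (Admissibility). *Let $S$ consist of $f_1,\ldots,f_i$ and at most $i$ markers. Then*

$$g_S-g_S^\star=F(w)+\tfrac12\|y-z\|^2+\tfrac\omega2\sum_{r}\Big\|v_r-\tfrac{n_r(i)}{i}A_ro\Big\|^2,\tag{1}$$

*where $z=\frac\beta{|S|}\sum_{h_\ell\in S}e_\ell$ and $\omega=i/|S|\ge\frac12$. The dataset is admissible with $L_0=C_0+4$, $\mu_0=\Omega(J^{-2})$ and $G_0=64\sqrt k$. At every minimizer of $g_S$, all base functions and markers have gradient norm at most $G_0$.*

The proof is in Appendix C. Draw a uniformly random sequence $\ell_1,\ldots,\ell_{2k}$ of distinct labels from $[N]$, and let $\Lambda_t=\{\ell_1,\ldots,\ell_t\}$. The *group* of label $\ell$ consists of $b=\lfloor n/(8k)\rfloor$ copies of $h_\ell$. Note that $n_0+2kb\le n$. Both of our experiments first insert $f_1,\ldots,f_{n_0}$.

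- **Insertion experiment.** Insert the groups of $\ell_1,\ldots,\ell_{2k}$ in this order.
- **Deletion experiment.** Insert these groups in increasing order of label. Then delete the groups of $\ell_{2k},\ell_{2k-1},\ldots,\ell_{k+2}$.

For $k<t\le2k$, *checkpoint* $t$ is the moment at which exactly the groups of $\Lambda_t$ are present. In the deletion experiment we take this moment after all insertions. Let $\hat u_t=(\hat w_t,\hat v_t)$ be the output there, and let $\hat o_t$ be its $o$-component.

In Lemmas 4 and 5 and in Theorem 3, the method is $(\eta/m)$-accurate with $\eta=\tau^2/200$. It is $\frac1{100}$-order-independent in the insertion experiment and $\frac1{100}$-forgetting in the deletion experiment.

A unit vector $s$ is a *readout* of a point if $\|x_{a,J}-s^{\otimes p}\|\le1/4$ for some $a$. Checkpoint $t$ is *good* if $\hat u_t$ has a readout $s$ with

$$|s_{\ell_t}|\ge\delta\qquad\text{and}\qquad|s_{\ell_{t'}}|\le\delta/2\ \text{ for all }t'>t.\tag{2}$$

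**Lemma 4** (New directions). *Each checkpoint is good with probability at least $0.86$. If $s$ and $s'$ satisfy (2) for two different checkpoints, then $0\le\langle s^{\otimes p},s'^{\otimes p}\rangle\le1/(2k)$.*

The proof, in Appendix D, is a tracing argument in the spirit of Dwork et al. (2015).

An FO on a base function with $r(i)=r$ depends on $A_r$ only through $A_ro$ and $A_r^\top v_r$. Let $Q_r$ be the number of such FOs in the experiment. Let $V_r$ be the span of the corresponding vectors $o$ and $A_r^\top v_r$, so that $\dim V_r\le2Q_r$. We may assume that the expected number of FOs is finite.

**Lemma 5** (Queries). *At every checkpoint, $\frac1m\sum_r\mathbb E[\operatorname{dist}(\hat o_t,V_r)^2]\le4\eta$.*

Appendix E contains the proof. By Lemmas 4 and 5, a typical $V_r$ must account for $\Omega(k)$ almost orthogonal directions.

**Theorem 3.** *Under the accuracy and tolerance above, the method uses at least $km/16$ FOs in expectation in either experiment.*

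Appendix F proves Theorem 3 and derives Theorem 1 by rescaling.

For the upper bound we combine three known tools: nested gradient differences (Zhou et al., 2018), sampling by random priorities (Broder, 1997), and recomputation only when an edit hits a sample (Ullah et al., 2021). Let $\epsilon_t=(G^2/\mu)(1-\frac1{2\kappa})^t$, and let $T$ be the least index with $\epsilon_T\le\epsilon$. For $0\le s\le t<T$, put $b_{s,t}=\lceil6\kappa T\epsilon_s/\epsilon_t\rceil$.

---

**Algorithm 1**

Each function receives, on arrival, an independent uniform priority in $[0,1]$ for every pair $(s,t)$. After each request, with current dataset $S$:

1. Let $B_{s,t}$ be the $\min\{b_{s,t},|S|\}$ functions of $S$ with the lowest $(s,t)$-priorities.
2. Set $x_0=0$. Write $D_0(f)=\nabla f(x_0)$, and $D_s(f)=\nabla f(x_s)-\nabla f(x_{s-1})$ for $s\ge1$.
3. For $t=0,\ldots,T-1$, set
$$\nabla_t=\sum_{s=0}^t\frac1{|B_{s,t}|}\sum_{f\in B_{s,t}}D_s(f),\qquad x_{t+1}=x_t-\nabla_t/L .$$
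Reuse every gradient that was also needed for the previous request.
4. Output $x_T$.

---

An early iterate is expensive to change, but it depends on few functions. A late iterate depends on many functions, but its differences need only small batches. Appendix G shows that these effects balance.

## 4 Conclusion

Without diminishing returns, a method can still be accurate and agree with retraining within the $\tilde{\mathcal O}(n/\sqrt\epsilon)$ budget of [CFSM-PL]. In high dimension and for $\kappa\ge C\log^2n$, the exponent $1/2$ is then optimal. This holds even when agreement is required only up to the distance that diminishing returns would have guaranteed.

**Limitations:** Theorem 1 says nothing about methods whose only goal is a small loss. Our solution sets are unbounded along the clock, so they violate diminishing returns. We do not determine the cost of tolerances far below $\rho^\star$ under that assumption. Constant $\kappa$, polynomial dimension, the optimal power of $\kappa$ and the sharpness of the term $n/\rho^2$ are also left open.

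## A Proof of Lemma 1

Let $\mathcal M_j=\{s^{\otimes q}:\|s\|=1\}$, where $q=2^j\ge2$. We first show that nearest-point projection onto $\mathcal M_j$ is single-valued and 2-Lipschitz within distance $1/4$ of $\mathcal M_j$. The argument is that of Federer (1959) for sets of positive reach. The exact reach of $\mathcal M_j$ was found by Cazzaniga et al. (2024).

**Projection.** Let $x,x'$ lie in this neighborhood, with nearest points $u=s^{\otimes q}$ and $u'=s'^{\otimes q}$. As $q$ is even, we may write $s'=cs+\sqrt{1-c^2}\,e$ with $c\in[0,1]$ and a unit vector $e\perp s$. Put $a=c^q$, so that $\|u-u'\|^2=2(1-a)$. The unit vector

$$\zeta=q^{-1/2}\,\tfrac{d}{dt}(s\cos t+e\sin t)^{\otimes q}\big|_{t=0}$$

is orthogonal to $u$. It is orthogonal to $x-u$ because $u$ is a nearest point. For $c>0$,

$$\langle u'-u,\zeta\rangle^2=a^2q(c^{-2}-1)\ge2a^2\ln(1/a)\ge2a^2(1-a),$$

and the resulting bound is trivial for $c=0$. The component of $u'-u$ orthogonal to $\zeta$ therefore has squared norm at most $2(1-a)(1-a^2)\le\|u-u'\|^4$.

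It follows that $\langle x-u,u'-u\rangle\le\frac14\|u-u'\|^2$, and the same holds with the two points exchanged. Thus

$$\|u-u'\|^2=\langle x'-x,u'-u\rangle+\langle x-u,u'-u\rangle+\langle x'-u',u-u'\rangle\le\|x-x'\|\,\|u-u'\|+\tfrac12\|u-u'\|^2 .$$

So $\|u-u'\|\le2\|x-x'\|$. Denote the projection by $\pi_j$.

**The maps.** The map $u\mapsto u\otimes u$ is 2-Lipschitz on the unit ball. Let $\Pi$ denote projection onto the unit ball, and set $T_1(y)=\Pi(y)\otimes\Pi(y)$.

For $j\ge2$, the map $\pi_{j-1}\otimes\pi_{j-1}$ is 4-Lipschitz within distance $1/4$ of $\mathcal M_{j-1}$. By Kirszbraun (1934), a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Let $T_j$ be such an extension followed by $\Pi$.

**Error accumulation.** Put $s_0=x_0/\|x_0\|$, so that $T_1(x_0)=s_0^{\otimes2}$. Suppose that $T_j(x_{j-1})=s_{j-1}^{\otimes q}$ with $q=2^j$. Then $x_j$ is within $4\tau$ of $\mathcal M_j$. Write $\pi_j(x_j)=s_j^{\otimes q}$ with $c=\langle s_j,s_{j-1}\rangle\ge0$. If $j<J$, then $T_{j+1}(x_j)=s_j^{\otimes2q}$, so the induction continues.

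Both $s_j^{\otimes q}$ and $s_{j-1}^{\otimes q}$ are within $4\tau$ of $x_j$. Hence $e^{-q(1-c)}\ge c^q\ge1-32\tau^2$, which gives $q(1-c)\le50\tau^2$. Therefore $\|s_j-s_{j-1}\|\le10\tau\,2^{-j/2}$. These bounds sum to less than $25\tau$, and $s=s_J$ has both properties. ∎

## B Proof of Lemma 2

**Step 1: the schedule.** Let $P=4J+4$. For $j\in[J]$, let $\tau_j$ be the $P$-periodic function that interpolates linearly between

$$\tau_j(0)=4,\quad\tau_j(2j)=5,\quad\tau_j(2j+1)=\tau,\quad\tau_j(P-1)=2\tau,\quad\tau_j(P)=4 .$$

It is 5-Lipschitz and at least $\tau$. Outside its *slot* $[2j,2j+1]+P\mathbb Z$, its slope is at least $\tau/P$. Define $\theta_a=\theta+aP/2$ and

$$\psi_{a,j}(w)=\min\{\|\Delta_{a,j}\|,3\}-\tau_j(\theta_a),\qquad\varphi=\max_{a,j}\psi_{a,j},\qquad R=\tfrac12\sum_{a,\,j\in[J]}(\|x_{a,j}\|-1)_+^2 .$$

Each residual is 5-Lipschitz. Hence every $\psi_{a,j}$ is 10-Lipschitz, as is $\varphi$, and $\varphi\le3$. The function $R$ is half the squared distance to a convex set. It is therefore 1-smooth and satisfies $\|\nabla R\|^2=2R$.

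Call $(a,j)$ *due* if $\theta_a$ is within $1/4$ of the slot of $\tau_j$. In terms of $\theta$, the slots are unit intervals whose left endpoints are distinct even integers modulo $P$. So at most one pair is due.

**Step 2: a descent direction valid on a ball.** Let $\gamma=\tau/200$. Suppose that $\varphi(w)\ge0$ and that all registers of $w$ have norm at most $3/2$. We claim that some $\xi$, with zero $y$-component, $\|\xi\|\le13$ and $\langle\nabla R(w),\xi\rangle\le0$, satisfies

$$\varphi(w'+h\xi)\le\varphi(w')-h\tau/P\qquad\text{for }\|w'-w\|\le\gamma,\ \ 0\le h\le\gamma/13.\tag{3}$$

All these points lie in the ball $\mathcal B$ of radius $2\gamma$ around $w$, on which $\varphi\ge-20\gamma$. Call $(a,j)$ *live* if $\psi_{a,j}(w)>-\tau/2$. The other terms are at most $-80\gamma$ on $\mathcal B$, so they never attain the maximum there. It suffices to make every live term decrease at rate $\tau/P$ throughout $\mathcal B$.

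If no live pair is due at $w$, take the unit vector in the $\theta$-direction.

Otherwise let $(a,j)$ be live and due, and put $\Delta=\Delta_{a,j}(w)$. Then $100\gamma<\|\Delta\|\le5/2$. Let $\xi$ have $\theta$-component 1, have $x_{a,j}$-component $-12\Delta/\|\Delta\|$, and be zero elsewhere.

- On $\mathcal B$, the residual $\Delta_{a,j}$ stays within $10\gamma$ of $\Delta$. Its norm stays below 3, and its cosine with $\Delta$ exceeds $1/2$. So $\psi_{a,j}$ decreases at rate at least $6-5=1$.
- The only other term involving $x_{a,j}$ is $\psi_{a,j+1}$, if $j<J$. Since $\theta_a\in[0,2j+2]$ modulo $P$, we have $\tau_{j+1}(\theta_a)\ge4$. This term is at most $-1$ and is not live.
- Every other live term is not due, so it decreases at rate at least $\tau/P$.

Finally, if $\|x_{a,j}\|>1$, then $\langle x_{a,j},\Delta\rangle\ge0$ because $T_j$ has values in the unit ball. This gives $\langle\nabla R(w),\xi\rangle\le0$.

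**Step 3: smoothing.** We use the regularization of Lasry & Lions (1986). With $\lambda=\gamma/100$, let

$$\chi(w)=\inf_{e'}\Big\{\varphi(w+e')+\frac{\|e'\|^2}{4\lambda}\Big\},\qquad\tilde\varphi(w)=\sup_e\Big\{\chi(w+e)-\frac{\|e\|^2}{2\lambda}\Big\}.$$

Both functions are 10-Lipschitz. We have $\tilde\varphi\ge\chi\ge\varphi-100\lambda=\varphi-\gamma$, and the choice $e'=-e$ shows that $\tilde\varphi\le\varphi$.

The function $\tilde\varphi+\|\cdot\|^2/(2\lambda)$ is convex, being a supremum of affine functions. Likewise $\chi-\|\cdot\|^2/(4\lambda)$ is concave. Therefore

$$\tilde\varphi(w)-\frac{\|w\|^2}{2\lambda}=\sup_u\Big\{\chi(u)-\frac{\|u\|^2}{4\lambda}-\frac{\|u-2w\|^2}{4\lambda}\Big\}$$

is concave, being a partial supremum of a jointly concave function. These two facts imply that $\tilde\varphi$ is $(1/\lambda)$-smooth.

By the Lipschitz bounds, the extrema can be restricted to $\|e'\|\le40\lambda$ and $\|e\|\le20\lambda$. Since $60\lambda\le\gamma$, inequality (3) applies at every $w'=w+e+e'$. Taking the two extrema and letting $h\to0$ gives, under the hypotheses of Step 2,

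$$\langle\nabla\tilde\varphi(w),\xi\rangle\le-\tau/P.\tag{4}$$

**Step 4: the function.** Set

$$F=\tfrac12\tilde\varphi_+^2+100R .$$

The first summand has gradient $\tilde\varphi_+\nabla\tilde\varphi$, which has norm at most 30 and is $(100+3/\lambda)$-Lipschitz. So $F$ is smooth with a universal constant, and $\|\nabla F(0)\|\le30$.

If all residuals vanish, then $R=0$ and $\tilde\varphi\le\varphi\le-\tau$, so $F=0$. Conversely, $F=0$ forces $R=0$. This proves item 1.

For item 2, put $\Gamma=\|\nabla_{\theta,x}F\|$. We claim that $\tilde\varphi_+\le13P\Gamma/\tau$. If some register has norm above $3/2$, then $\Gamma\ge50-30\ge\tilde\varphi_+$. Otherwise we may assume $\tilde\varphi>0$. Then $\varphi>0$, and (4) gives

$$13\Gamma\ge-\langle\nabla F,\xi\rangle\ge\tilde\varphi_+\tau/P .$$

This proves the claim. Item 2 follows from $100\sqrt{2R}\le\Gamma+10\tilde\varphi_+$, $\|\nabla_yF\|\le10\tilde\varphi_+$ and $P\le8J$.

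For item 3, $F\le\tau^2/2$ gives $\varphi\le\tau+\gamma\le2\tau$. The interval $[2J+1,P-1]$ has length $P/2$, so modulo $P$ it contains $\theta_a$ for some $a$. For this $a$ and all $j$ we have $\tau_j(\theta_a)\le2\tau$, and hence $\|\Delta_{a,j}\|\le4\tau$. ∎

## C Proof of Lemma 3

Let $q_i=\sum_rn_r(i)^2\le i^2$. We have $c_1=1$, and for $i\ge2$,

$$c_i-c_{i-1}=\frac{q_i-q_{i-1}}i-\frac{q_{i-1}}{i(i-1)}\in[-1,2].$$

So all base functions and markers are $(C_0+4)$-smooth. Their gradients at the origin have norm at most $30+\beta\le G_0$.

Define $Bo=(n_r(i)A_ro/i)_{r\in[m]}$. Since the $A_r$ are orthogonal, $\|Bo\|^2=c_i\|o\|^2/i\le\|o\|^2$. Consequently

$$f_1+\cdots+f_i=i\left(F+\tfrac12\|y\|^2+\tfrac12\|v-Bo\|^2\right).$$

Adding the markers shows that $g_S$ equals the right side of (1) plus a constant. That side is nonnegative. It vanishes when $y=z$, all residuals are zero and $v=Bo$. This proves (1).

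Let $\Gamma=\|\nabla g_S\|$. The $v$-component of the gradient gives $\omega\|v-Bo\|\le\Gamma$. The $(\theta,x)$-component then gives $\|\nabla_{\theta,x}F\|\le2\Gamma$. By Lemma 2, $\sqrt F+\|\nabla_yF\|\le2C_0J\Gamma$. The $y$-component now gives $\|y-z\|\le(1+2C_0J)\Gamma$. Every term of (1) is thus $\mathcal O(J^2\Gamma^2)$, which is the PL inequality.

At a minimizer, $F=0$ and hence $\nabla F=0$. Moreover $\|y\|=\|z\|\le\beta$ and $\|v\|\le\|o\|\le\sqrt2$. A base function therefore has gradient norm at most $\beta+8$, and a marker has gradient norm at most $2\beta=G_0$. ∎

## D Proof of Lemma 4

Suppose that unit vectors $s,s'$ satisfy $\big||s_\ell|-|s'_\ell|\big|\ge\delta/4$ for some $\ell$. Then $\|s\pm s'\|\ge\delta/4$, so $|\langle s,s'\rangle|\le1-1/(256k)$. Since $p\ge256k^2$ is even,

$$0\le\langle s^{\otimes p},s'^{\otimes p}\rangle\le e^{-k}\le1/(2k).\tag{5}$$

For checkpoints $t<t'$, condition (2) gives this hypothesis with $\ell=\ell_{t'}$. This proves the second assertion.

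Call a readout *sharp* if its defining distance is at most $1/8$. Fix a checkpoint $t$. We need two deterministic facts.

**(a)** *At a point with gap at most $\tau^2/2$, at least $96\%$ of the labels $\ell\in\Lambda_t$ satisfy $|s_\ell|\ge\delta$ for a sharp readout $s$.*

Since $b\ge n/(16k)$, we have $\|z\|\ge\beta b\sqrt k/n\ge2$. By (1), $\|y-z\|\le\tau$ and $F\le\tau^2/2$. So $\|y\|\ge1$, and $y/\|y\|$ is within $\tau$ of $z/\|z\|=\mathbf 1_{\Lambda_t}/\sqrt t$. Lemmas 1 and 2 give a sharp readout $s$ within $26\tau<1/10$ of this vector.

As $\delta\le1/(2\sqrt t)$, each $\ell\in\Lambda_t$ with $|s_\ell|<\delta$ contributes at least $1/(4t)$ to the squared distance. There are at most $0.04t$ such labels.

**(b)** *At any point, at most $256k$ labels $\ell\in[N]$ satisfy $|s_\ell|>\delta/2$ for some readout $s$.*

The tensor powers of two readouts of the same register have inner product at least $7/8$. By (5), the absolute values of their coordinates differ by less than $\delta/4$. Fix one readout of a register that has any. It has at most $16/\delta^2=128k$ coordinates of absolute value above $\delta/4$, and there are two registers to consider.

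**Comparison with retraining.** Let $u'$ be the output of an independent run on the base functions followed by the groups of $\Lambda_t$ in increasing order. Given the matrices and $\Lambda_t$, this point is independent of the sequence of labels. Define

$$(u^{a},u^{b})=(u',\hat u_t)\ \text{ for insertion},\qquad(u^{a},u^{b})=(\hat u_t,u')\ \text{ for deletion}.$$

In both experiments, $\ell_t$ is uniform on $\Lambda_t$ given the matrices, $\Lambda_t$ and $u^a$. By Markov's inequality, the gap at $u^a$ exceeds $\tau^2/2$ with probability at most $0.01$. By (a), with probability at least $0.95$ the point $u^a$ has a sharp readout with $|s_{\ell_t}|\ge\delta$.

In both experiments, each $\ell_{t'}$ with $t'>t$ is uniform outside $\Lambda_t$ given the matrices, $\Lambda_t$ and $u^b$. By (b), all readouts of $u^b$ satisfy the second condition in (2), except with probability at most $256k^2/(N-2k)\le0.01$.

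Now fix the matrices and the labels. By Definition 2, the two outputs can be coupled so that $\|\hat u_t-u'\|\le1/8$ with probability at least $0.92$. On this event, a sharp readout of $u^a$ is a readout of both points. If all three events occur, checkpoint $t$ is good. A union bound, averaged over the matrices and labels, gives failure probability at most $0.05+0.01+0.08$. ∎

## E Proof of Lemma 5

We use the usual conditioning argument for rotation-invariant matrices (see, for example, Braverman et al., 2020). Fix the labels and the method's random seed. At each FO involving $A_r$, reveal both $A_ro$ and $A_r^\top v_r$. Let $U_r$ be the part of $V_r$ spanned so far.

The answers specify exactly the restriction of each $A_r$ to $U_r$. Given the answers, the $A_r$ are independent and uniform among orthogonal maps with these restrictions. This follows by induction on the queries. The next query is determined by the previous answers. Conditioning the uniform law on a coset of the stabilizer of $U_r$ on one more image or preimage gives the uniform law on a coset of the smaller stabilizer.

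Condition on the answers up to checkpoint $t$, which determine $\hat u_t$. Let $P_r$ be the orthogonal projection onto $U_r$. The maps $A_r$ and $A_r(2P_r-I)$ have the same conditional law. By the parallelogram identity,

$$\mathbb E\big[\|\hat v_{t,r}-A_r\hat o_t/m\|^2\ \big|\ \text{answers}\big]\ge\frac{\|(I-P_r)\hat o_t\|^2}{m^2}\ge\frac{\operatorname{dist}(\hat o_t,V_r)^2}{m^2}.$$

The last inequality holds for every continuation of the experiment, because $U_r\subseteq V_r$.

At a checkpoint, $n_r(n_0)/n_0=1/m$ and $\omega\ge1/2$. So (1) and the accuracy of the method give

$$\frac\eta m\ge\frac1{4m^2}\sum_r\mathbb E[\operatorname{dist}(\hat o_t,V_r)^2].\qquad∎$$

## F Proofs of Theorems 3 and 1

**Theorem 3.** Let $\mathcal T_r$ be the set of good checkpoints with $\operatorname{dist}(\hat o_t,V_r)\le1/4$. Lemmas 4 and 5 and Markov's inequality give

$$\sum_r\mathbb E|\mathcal T_r|\ge km\,(0.86-64\eta)\ge0.85\,km .$$

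Let $W_r\subseteq E_J$ be the sum of the projections of $V_r$ onto the two factors of $E_J^2$. Then $\dim W_r\le4Q_r$.

For $t\in\mathcal T_r$, let $\phi_t=s^{\otimes p}$, where $s$ is a readout satisfying (2). This unit vector is within $1/2$ of $W_r$, so its projection onto $W_r$ has squared norm at least $3/4$. By Lemma 4, the Gram matrix of these at most $k$ vectors has operator norm at most 2. Hence

$$\tfrac34|\mathcal T_r|\le\operatorname{tr}\Big(P_{W_r}\sum_{t\in\mathcal T_r}\phi_t\phi_t^\top\Big)\le2\dim W_r\le8Q_r .$$

Therefore $\mathbb E\sum_rQ_r\ge\frac3{32}\cdot0.85\,km\ge km/16$. ∎

**Theorem 1.** Replace every function $f$ of the construction by

$$u\mapsto\frac L{L_0}\,\sigma^2f(u/\sigma),\qquad\sigma=\frac{GL_0}{64L\sqrt k}.$$

The smoothness constant becomes $L$, and both gradient bounds in Lemma 3 become $G$. The PL constant becomes $L\mu_0/L_0=\Omega(L/\log^2n)$, which is at least $\mu$ when $C$ is large.

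Theorem 3 applies if $\epsilon\le(L/L_0)\sigma^2\eta/m$ and $\rho\le\sigma/100$. Put $X=G^2/(L\epsilon)$ and $Y=G^2/(L\rho)^2$, with $Y=\infty$ if $\rho=0$. For a universal $c'\le1/8$, all requirements follow from

$$k,m\le c'n,\qquad km\le c'X,\qquad k\le c'Y .$$

Choose $k=\lfloor c'\min\{n,X,Y\}\rfloor$ and $m=\lfloor c'\min\{n,X/k\}\rfloor$. For suitable $C$ and $c$, the hypotheses of the theorem make both integers positive. Then

$$km\ge\tfrac{c'}2\min\{nk,X\}\ge\tfrac{c'^2}4\min\{n^2,X,nY\}.$$

Theorem 3 bounds an average over the matrices and labels, so some fixed choice costs at least $km/16$ expected FOs. The dimension is $\mathcal O(mN^p)=\exp(\mathcal O(n^2\log n))$. ∎

## G Proof of Theorem 2

**Tolerance.** The output is determined by the current functions and their priorities. These priorities are independent and uniform, because the history is fixed in advance. So the law of the output depends only on the current dataset.

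**Accuracy.** Write $g=g_S$. We prove by induction on $t$ that

$$\mathbb E[g(x_t)]-g^\star\le\epsilon_t,\qquad\mathbb E\max_{f\in S}\|D_t(f)\|^2\le6L\epsilon_t .$$

For $t=0$, both bounds follow from Definition 1.

The batches $B_{0,t},\ldots,B_{t,t}$ are independent of each other and of $x_0,\ldots,x_t$. Each is a uniform sample without replacement, or is all of $S$. Thus $\nabla_t$ is conditionally unbiased for $\nabla g(x_t)$, and

$$\mathbb E\|\nabla_t-\nabla g(x_t)\|^2\le\sum_{s\le t}\frac{6L\epsilon_s}{b_{s,t}}\le\mu\epsilon_t .$$

Smoothness gives

$$g(x_{t+1})\le g(x_t)-\tfrac1{2L}\|\nabla g(x_t)\|^2+\tfrac1{2L}\|\nabla_t-\nabla g(x_t)\|^2 .$$

By the PL inequality, the expected gap at $x_{t+1}$ is at most $(1-1/\kappa)\epsilon_t+\epsilon_t/(2\kappa)=\epsilon_{t+1}$.

Also $\|D_{t+1}(f)\|\le\|\nabla_t\|$ for every $f$. Since $\|\nabla g\|^2\le2L(g-g^\star)$, we get $\mathbb E\|\nabla_t\|^2\le(2L+\mu)\epsilon_t\le6L\epsilon_{t+1}$. This completes the induction.

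**Cost.** Consider a request that inserts or deletes $f$. Let $i$ be the size of the larger of the two datasets, and let $B_{s,t}$ refer to that dataset. The request never costs more than $Ti$ FOs.

Let $\mathcal H_s$ be the event that $f\in B_{s',t'}$ for some $s'\le t'<s$. Since $b_{s',t'}\le7\kappa T\epsilon_{s'}/\epsilon_{t'}$, a union bound gives

$$\Pr[\mathcal H_s]\le\frac{7\kappa T^3\epsilon_0}{i\,\epsilon_s}.$$

On $\mathcal H_s$, the pair $(s,t)$ costs at most $2b_{s,t}\le14\kappa T\epsilon_s/\epsilon$ FOs.

Off $\mathcal H_s$, the iterates $x_0,\ldots,x_s$ are unchanged. The batch of the pair $(s,t)$ gains at most one member, and only if $f\in B_{s,t}$. This contributes at most $2b_{s,t}/i$ FOs in expectation.

Each of the at most $T^2$ pairs therefore costs $\mathcal O(\kappa^2T^4\epsilon_0/(i\epsilon))$ expected FOs. The request costs

$$\mathcal O\left(\min\left\{Ti,\ \frac{\kappa^2T^6G^2}{\mu\epsilon\,i}\right\}\right).$$

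Each value $i\le n$ occurs in at most one insertion and one deletion. Summing over $i$ proves the theorem. ∎
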